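# Certified Sim-to-Real Transfer without Lipschitz Constants of the Plant: A Square-Root Law for Stochastic Simulation-Gap Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stochastic simulation-gap function bounds the mean one-step error of a nominal model. Certifying such a bound to accuracy $\epsilon$ for a noisy Lipschitz simulator with $n$ states takes at least order $\epsilon^{-(n+2)}$ samples. This paper shows that a controller can be found without certifying the bound. For finite-horizon tasks with measured state, we give closed-loop procedures in which at most $\delta K+\mathcal E$ of the first $K$ runs violate the specification, on every sample path of every plant. A procedure may give up. With high confidence it does not, provided that a variance bound is known and the chosen class contains a valid gap function that guarantees risk $\delta$ after inflation by $2\epsilon$ and doubling of the second-moment bound. The excess $\mathcal E$ is independent of the horizon and the noise level. For any finite class, it is bounded by a combinatorial *isolation number* times a logarithm. For one task and bounded polynomial gap functions of fixed degree in $d$ variables, it is $O(\epsilon^{-d/2}\log(1/\epsilon))$. For arbitrary task sequences and bounded semiconcave gap functions, it is $O(\epsilon^{-(d+2)/2}\log(1/\epsilon))$. Both exponents are optimal in the worst case.

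## I. Introduction

Controllers are designed on simple models and deployed on more complicated plants. Simulation-gap functions [1], [2] connect the two by bounding the model error as a function of the state and input. In [1], Sangeerth, Lavaei, and Jagtap bound the mean error of a stochastic simulator. They fit a combination of basis functions to repeated one-step experiments on a grid, and extend the bound between grid points using Lipschitz constants. Their control guarantee is stated for the expected trajectory. True trajectories and real-world data are left for future work.

Grids and Lipschitz constants are common in data-driven formal methods [3], but they obstruct both extensions. A physical plant cannot be reset to every grid point, and it may have hidden states or discontinuities. An underestimated Lipschitz constant can also pass consistency tests and produce a false certificate [4]. This raises a basic question. Suppose that *some* member of the designer's class is a valid gap function and is good enough for the task. How many closed-loop runs are needed to find a working controller?

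Several methods avoid Lipschitz constants in other settings. The works [5], [6] estimate a single numerical gap by sampling. In [7], a surrogate design is tightened on rollouts and certified by sample compression, while [8] exploits smoothing by additive noise. Consistent model chasing [9] gives finite mistake bounds under worst-case disturbances when every candidate model has a successful controller.

The closest work is on online learning in unknown games and robust decision processes [10], [11], whose maximin benchmark we share. Appel and Kosoy [11] use a betting-based estimator to obtain general upper and lower regret bounds, which do not match. Their explicit bound for decision processes assumes finitely many states, and it grows with the horizon and the number of runs. Sequential monitoring of one given robust model is studied in [12].

**Key Contribution.** We answer the question up to logarithmic factors in the accuracy, with the benchmark of Section II.

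1. For any finite class $\Gamma$, the excess number of failed runs is $O(\mathfrak s\log(|\Gamma|/\beta))$, where $\mathfrak s$ is the isolation number and $1-\beta$ is the confidence (Theorem IV.1). The isolation number at a fourfold scale gives a worst-case lower bound (Theorem V.1).
2. For the polynomial classes of [1] with bounded coefficients, the excess is of order $\epsilon^{-n/2}$ up to a logarithm (Theorem IV.4). Testing candidates one at a time would involve order $\epsilon^{-nz}$ candidates for $z$ basis functions.
3. For bounded semiconcave gap functions of the state, one adaptive gap function serves an arbitrary sequence of tasks with total excess of order $\epsilon^{-(n+2)/2}$, up to a logarithm (Theorem IV.5).

The last two rates are the square roots of the grid size and of the sample size needed for global certification (Proposition V.4). If the gap functions depend on $d$ variables, then $d$ replaces $n$, and both exponents are optimal (Theorems V.1 and V.3). The failure counts concern true trajectories and need no assumption on the plant. Assumptions are used only to show that the procedures do not give up.

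We use several classical ideas. These are the duality between worst-case probabilities and betting strategies [13], [14], the approximation of semiconcave functions by paraboloids [15], and control with a guide [16]. The isolation number is related to approximate fingerprints [17] and the star number [18]. Our first lower bound is a hidden-optimum construction of the kind used for nonlinear bandits [19].

## II. System Description

**Notations.** Inequalities between vectors are componentwise, and adding a scalar to a vector adds it to each component. We write $t_\pm=\max\{\pm t,0\}$, $\|\cdot\|$ for the Euclidean norm, and $\mathbf 1\{\cdot\}$ for an indicator. All given maps and sets are Borel. Ville's inequality states that a nonnegative supermartingale starting at $c$ ever reaches $t>0$ with probability at most $c/t$ [13].

The nominal model is
$$\Sigma:\quad x^+=f(x,u),\qquad x\in\mathbb R^n,\ u\in U,\ |U|=M .$$
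A model given on a compact set may be extended arbitrarily. The *plant* $\hat\Sigma$ is a simulator or a physical system that receives $u_k$ and returns $x_{k+1}$. It may depend on hidden variables and on the entire past, including earlier runs. Its *residual* is
$$r_k=x_{k+1}-f(x_k,u_k).$$

Let $\mathcal F_k$ denote the past just before $x_{k+1}$ is drawn, including $u_k$ and all earlier runs. Fix constants $\hat M_i\ge0$. A function $\gamma:\mathbb R^n\times U\to[0,\infty)^n$ is a *valid gap function* if, almost surely at every step and for every $i$,
$$|\mathbb E[r_{k,i}\mid\mathcal F_k]|\le\gamma_i(x_k,u_k),\qquad \operatorname{Var}(r_{k,i}\mid\mathcal F_k)\le\hat M_i. \tag{1}$$
For a simulator $x^+=\hat f(x,u,w)$ with i.i.d. noise, (1) follows from the gap condition and the variance assumption of [1]. A valid gap function is only an upper bound, and the mean residual below it can be arbitrarily irregular.

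A *task* consists of an initial state $x_0$, a finite horizon $T$, and a set of acceptable sequences $(u_0,x_1,\dots,u_{T-1},x_T)$. A run *fails* if its sequence is not acceptable. A controller chooses $u_k$ as a Borel function of $x_0,\dots,x_k$.

For a design bound $g:\mathbb R^n\times U\to[0,\infty)^n$, let $\Sigma_g$ be the set of all processes whose residuals satisfy, at the current state and input,
$$|\mathbb E[r_{k,i}\mid\mathcal F_k]|\le g_i,\qquad \mathbb E[r_{k,i}^2\mid\mathcal F_k]\le v_i:=2(\hat M_i+g_i^2). \tag{2}$$
We say that $g$ *solves the task at risk* $\delta\in(0,1)$ if some controller has worst-case failure probability over $\Sigma_g$ smaller than $\delta$. This property involves no data from the plant. If $g$ has it, then so does every smaller bound.

> **Problem II.1.** Given $\Sigma$, a task, a risk $\delta$, a class of gap functions, a tolerance $\epsilon>0$, and $\beta\in(0,1)$, choose controllers run after run, with the option of giving up, so that:
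>
> (i) for every plant, on every sample path, and for every number $K$ of completed runs, at most $\delta K+\mathcal E$ runs have failed;
>
> (ii) if the class contains a valid $\gamma$ such that $\gamma+2\epsilon$ solves the task at risk $\delta$, then the probability of ever giving up is at most $\beta$.
>
> Make the excess $\mathcal E$ as small as possible.

**Remark II.2.** The benchmark in (ii) allows the valid gap function that best suits the task, together with any synthesis method. Section IV-A shows that it includes deterministic robust synthesis.

## III. Data-driven Framework

A state may never be visited twice, so the mean residual at that state cannot be estimated. We instead convert each failed run into evidence against the design bound. The first lemma distributes this evidence over steps and coordinates. Throughout, $\theta=1/40$.

**Lemma III.1.** *Let $g>0$ solve a task at risk $\delta$. There are a controller and scores $a_{k,i}$, computed from the run up to $x_{k+1}$, with the following properties.*

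*(a) On every run, $C_k:=\delta+\sum_{l<k}\sum_i a_{l,i}$ is nonnegative for all $k$. If the run fails, then $C_T\ge1$.*

*(b) For every $\chi\in[0,1]^n$, the sum $A=\sum_i\chi_ia_{k,i}$ lies in $[-1,2]$.*

*(c) Let $\gamma$ be valid. Suppose that $\chi$ is $\mathcal F_k$-measurable and that $\chi_i=0$ whenever $\gamma_i(x_k,u_k)>g_i(x_k,u_k)$. Then*
$$\mathbb E\big[(1-\theta A)^{-1}\mid\mathcal F_k\big]\le1 .$$

*Proof.* **Step 1: multipliers.** Fix a controller with worst-case risk below $\delta$, and regard a run as a function of its residuals. Put $W_T=\mathbf 1\{\text{the run fails}\}$. Going backward, let $W_k$ be the supremum of the mean of $W_{k+1}$ over all finitely supported laws of $r_k$ that satisfy (2). Then $0\le W_k\le1$. Nearly optimal laws reach only finitely many histories and define a process in $\Sigma_g$. Hence $W_0<\delta$.

The point mass at zero satisfies (2) strictly. Lagrange duality therefore gives, for each history, vectors $\lambda^+,\lambda^-,\kappa\ge0$ such that, for all $r\in\mathbb R^n$,
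$$W_{k+1}(r)\le W_k+\sum_i\big[\lambda_i^+(r_i-g_i)+\lambda_i^-(-r_i-g_i)+\kappa_i(r_i^2-v_i)\big].$$
With $\lambda=\lambda^+-\lambda^-$, the $i$-th bracket is at most
$$\tilde a_{k,i}:=\lambda_ir_i-|\lambda_i|g_i+\kappa_i(r_i^2-v_i). \tag{3}$$

To choose the multipliers measurably, allow an error $(\delta-W_0)/T$ in the inequality $W_{k+1}\le W_k+\sum_i\tilde a_{k,i}$. Rational multipliers then suffice. Indeed, raising $\kappa_i$ by an amount in $[t,2t]$ and changing $\lambda_i$ by at most $t$ lowers (3) by only $O(t)$, uniformly in $r$. Take the first suitable rational pair $(\lambda,\kappa)$ in a fixed enumeration. The functions $W_k$ are upper semianalytic, so this choice is universally measurable [20, Ch. 7].

Summing over steps gives, on every history,
$$\delta+\sum_{l<k}\sum_i\tilde a_{l,i}\ge W_k\ge0. \tag{4}$$

**Step 2: clipping.** While $C_k<1$, define
$$a_{k,i}=c_k(\tilde a_{k,i})_+-(\tilde a_{k,i})_-,\qquad c_k=\frac{2}{\max\{2,\ \sum_i(\tilde a_{k,i})_+\}} .$$
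Once $C_k\ge1$, set all remaining scores to zero.

Suppose that $C_k<1$ and that $c_l=1$ for all $l<k$. Then (4) gives $\sum_i\tilde a_{k,i}\ge-1$ for every $r$. Minimizing over each $r_i$ separately shows that
$$\sum_ib_i\le1,\qquad b_i:=-\inf_{r_i}\tilde a_{k,i}=|\lambda_i|g_i+\kappa_iv_i+\frac{\lambda_i^2}{4\kappa_i}, \tag{5}$$
where $0/0=0$. Thus the negative parts of the scores sum to at most $1$, and their positive parts sum to at most $2$.

If $c_k<1$, then $C_{k+1}\ge C_k+1\ge1$, and scoring stops. Hence (5) holds at every step before stopping, and $C_k$ equals the left side of (4) as long as $C_k<1$. This proves (a) and (b).

**Step 3: the moment bound.** Assume that $C_k<1$, condition on $\mathcal F_k$, and consider only indices with $\chi_i>0$. Write $m_i=\mathbb Er_i$. By (1), $|m_i|\le g_i$ and $\mathbb Er_i^2\le v_i/2$. We have
$$\tilde a_{k,i}=\lambda_i(r_i-m_i)+\kappa_ir_i^2-D_i,\qquad D_i:=|\lambda_i|g_i-\lambda_im_i+\kappa_iv_i\in[\kappa_iv_i,\,2b_i].$$
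Put
$$D=\sum_i\chi_iD_i,\qquad Q=\sum_i\chi_i\kappa_ir_i^2,\qquad Z=\sum_i\chi_i|\lambda_i(r_i-m_i)| .$$
Then $D\le2$ and $\mathbb EQ\le D/2$. Since $a_{k,i}\le\tilde a_{k,i}$, it follows that $\mathbb EA\le-D/2$.

By (5), $\lambda_i^2\le4b_i\kappa_i$. The Cauchy–Schwarz inequality gives
$$\mathbb EZ^2\le4\Big(\sum_i\chi_ib_i\Big)\sum_i\chi_i\kappa_i\operatorname{Var}(r_i)\le2D .$$
Moreover, $-Z-D\le A\le Z+\min\{Q,2\}$. Therefore $A^2\le2Z^2+4Q+4D$, and $\mathbb EA^2\le10D$.

Finally, $(1-t)^{-1}\le1+t+2t^2$ for $t\le1/2$, so
$$\mathbb E(1-\theta A)^{-1}\le1-\theta D/2+20\theta^2D=1. \qquad\blacksquare$$

Evidence collected at a point concerns only the candidates that are small at that point. The next definition measures how many candidates can avoid sharing evidence with one another.

**Definition III.2.** The *isolation number* $\mathfrak s(\Gamma,\epsilon)$ of a nonempty finite family $\Gamma$ of vector-valued functions is the largest $m$ with the following property. There are $\gamma^1,\dots,\gamma^m\in\Gamma$, points $y_1,\dots,y_m$ in their domain, and coordinates $i_1,\dots,i_m$ such that
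$$\gamma^l_{i_j}(y_j)>\gamma^j_{i_j}(y_j)+\epsilon\qquad\text{for all }l\ne j. \tag{6}$$

For $q\in\Gamma$, define
$$S_q(i,x,u)=\{\gamma\in\Gamma:\ \gamma_i(x,u)\le q_i(x,u)+\epsilon\}.$$

**Lemma III.3.** *Let $s\ge\mathfrak s(\Gamma,\epsilon)$ be an integer, and let $p$ be a probability distribution on $\Gamma$. Some $q$ in the support of $p$ satisfies $p(S_q(i,x,u))\ge1/(4s)$ for all $i,x,u$.*

*Proof.* Suppose not. For each $q$ in the support, fix a set $S_q=S_q(i_q,x_q,u_q)$ of mass less than $1/(4s)$. Draw $q^1,\dots,q^{2s}$ independently from $p$. Call $j$ isolated if no other draw lies in $S_{q^j}$.

By the union bound, each $j$ is isolated with probability greater than $1/2$. Some outcome therefore has more than $s$ isolated draws. These draws satisfy (6), a contradiction. $\blacksquare$

**Algorithm 1 (one task).** Fix an integer $s\ge\mathfrak s(\Gamma,\epsilon)$ and put $\alpha=1/(8s)$. Discard each $\gamma\in\Gamma$ for which $\gamma+\epsilon$ does not solve the task at risk $\delta$. Give every remaining candidate weight $w(\gamma)=1$, and repeat the following steps.

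1. If the total weight is below $\beta$, give up. Otherwise, let $p_0$ be the normalized weights and choose $q$ by Lemma III.3.
2. Run the controller of Lemma III.1 for $g=q+\epsilon$. At step $k$, put $S_{k,i}=S_q(i,x_k,u_k)$. If $p_k(S_{k,i})<\alpha$ for some $i$, *freeze* $p_k$ for the rest of the run. Otherwise, set
$$p_{k+1}(\gamma)=p_k(\gamma)\Big(1-\theta\sum_i\frac{\alpha\,\mathbf 1\{\gamma\in S_{k,i}\}}{p_k(S_{k,i})}\,a_{k,i}\Big), \tag{7}$$
without renormalizing.
3. After the run, put $R(\gamma)=p_T(\gamma)/p_0(\gamma)$ and multiply $w(\gamma)$ by $2R(\gamma)/(1+R(\gamma))$.

Update (7) applies every score to the same total mass $\alpha$, so the scores add up regardless of which points the trajectory visits. The concave update in step 3 ensures progress when freezing occurs.

## IV. Formal Quantification of the Number of Failed Runs

We begin with arbitrary finite classes.

**Theorem IV.1.** *For every plant and on every sample path, at most $\delta K+\mathcal E$ of the first $K$ runs of Algorithm 1 fail, where*
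$$\mathcal E=640\,s\ln(|\Gamma|/\beta)+1 .$$
*If some $\gamma^*\in\Gamma$ is valid and $\gamma^*+\epsilon$ solves the task at risk $\delta$, then the algorithm gives up with probability at most $\beta$.*

*Proof.* Consider one run, and let $F\in\{0,1\}$ indicate its failure. The coefficients of the scores in the sum in (7) lie in $[0,1]$, so all masses remain positive by Lemma III.1(b). Let $k^*$ be the freezing time, or $T$ if there is none. Summing (7) over candidates and steps gives
$$\sum_\gamma p_T(\gamma)=1-\theta\alpha(C_{k^*}-\delta).$$
We use the identity
$$\frac{2R}{1+R}=1+\frac{R-1}{2}-\psi(R),\qquad\psi(R)=\frac{(R-1)^2}{2(1+R)} .$$
The function $\psi$ is nonnegative, convex, and decreasing on $(0,1]$. Step 3 thus multiplies the total weight by
$$1-\frac{\theta\alpha}{2}(C_{k^*}-\delta)-\sum_\gamma p_0(\gamma)\psi(R(\gamma)). \tag{8}$$

If there is no freezing, then $C_{k^*}\ge F$ by Lemma III.1(a). If there is freezing, then $C_{k^*}\ge0$, and some set $S$ has $p_0(S)\ge2\alpha$ and $p_T(S)<\alpha$. The $p_0$-average of $R$ on $S$ is then below $1/2$. By Jensen's inequality, the last sum in (8) is at least
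$$2\alpha\psi(1/2)=\alpha/6\ge\theta\alpha/2 .$$
In both cases, (8) is at most
$$1-\frac{\theta\alpha}{2}(F-\delta)\le\exp\Big(-\frac{F-\delta}{640s}\Big).$$

The total weight starts at no more than $|\Gamma|$. If run $K$ takes place, the total weight after $K-1$ runs is at least $\beta$. Taking logarithms and adding one for run $K$ proves the first claim.

For the second claim, the coefficient of $a_{k,i}$ for $\gamma^*$ in (7) is $\mathcal F_k$-measurable. It vanishes unless $\gamma_i^*(x_k,u_k)\le g_i(x_k,u_k)$. By Lemma III.1(c), $1/R(\gamma^*)$ has mean at most one, given the earlier runs.

Step 3 multiplies $1/w(\gamma^*)$ by $(1+1/R(\gamma^*))/2$. Hence $1/w(\gamma^*)$ is a nonnegative supermartingale across runs, starting at one. By Ville's inequality, $w(\gamma^*)$ ever falls below $\beta$ with probability at most $\beta$. $\blacksquare$

When runs are repeatable, the theorem yields a certified controller.

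**Corollary IV.2.** *Suppose that the conditional failure probability of a run depends only on the controller used, as for a simulator with i.i.d. noise. Let $\eta>0$ and fix an integer*
$$K\ge\max\{2\mathcal E/\eta,\ 2\eta^{-2}\ln(1/\beta)\}.$$
*If Algorithm 1 completes $K$ runs, return the randomized controller that selects one of their controllers uniformly at the start of each run. The probability of returning a controller whose failure probability exceeds $\delta+\eta$ is at most $\beta$, whether or not $\Gamma$ contains a valid gap function.*

*Proof.* The failure probability of the returned controller is the average of the $K$ conditional failure probabilities. By the Azuma–Hoeffding inequality, this average exceeds the observed failure frequency by more than $\eta/2$ with probability at most $e^{-K\eta^2/2}\le\beta$. By Theorem IV.1, the observed frequency is at most $\delta+\eta/2$. $\blacksquare$

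We now specialize to smooth classes. The next assumption concerns only the functions chosen by the designer.

**Assumption IV.3.** A set $Y$ in the unit ball of $\mathbb R^d$, a map $\phi:\mathbb R^n\times U\to Y$, and a constant $B\ge8\epsilon$ are known. Each candidate has the form $\gamma_i(x,u)=G_{i,u}(\phi(x,u))$, where each $G=G_{i,u}$ maps $Y$ into $[0,B]$. For every $y\in Y$, there is a vector $\xi$ with $\|\xi\|\le B$ such that
$$G(y')\le G(y)+\xi^\top(y'-y)+\tfrac B2\|y'-y\|^2\qquad\text{for all }y'\in Y. \tag{9}$$

Nonnegative polynomials of fixed degree with bounded coefficients on a compact state set satisfy this assumption with $d=n$, for a suitable $B$. Smaller $d$ is possible even when the plant depends on all its states. For example, bounds that are affine in $\|x\|$ for each input have $d=1$. Define
$$N_\epsilon=nM\,(36B/\epsilon)^{d/2}.$$

**Theorem IV.4.** *Let the class satisfy Assumption IV.3, and let each component of its members lie in the span of $z$ given basis functions. Then Problem II.1 has a solution with*
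$$\mathcal E=640\,N_\epsilon\big(nz\ln(5B/\epsilon)+\ln(1/\beta)\big)+1 .$$

*Proof.* The class lies in a sup-norm ball of radius $B$ in a space of dimension at most $nz$. It therefore contains an $(\epsilon/2)$-net with at most $(5B/\epsilon)^{nz}$ members. Let $\Gamma$ be this net shifted upward by $\epsilon/2$.

For each $\gamma^*$ in the class, some $\gamma\in\Gamma$ satisfies $\gamma^*\le\gamma\le\gamma^*+\epsilon$. If $\gamma^*$ is valid and $\gamma^*+2\epsilon$ solves the task, then $\gamma$ is valid and $\gamma+\epsilon$ solves the task. By Theorem IV.1, it remains to show that $\mathfrak s(\Gamma,\epsilon)\le N_\epsilon$.

The shift does not affect (6). Split a family satisfying (6) into $nM$ groups, according to the coordinate and the input of each witness. Within one group, we obtain functions $G^j$ and points $y_j\in Y$ such that $G^l(y_j)>G^j(y_j)+\epsilon$ for $l\ne j$. Let $\xi_j$ be the vector in (9) for $G^j$ at $y_j$.

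Adding the inequalities for $(j,l)$ and $(l,j)$ and applying (9) gives
$$2\epsilon<B\|y_j-y_l\|^2-(\xi_j-\xi_l)^\top(y_j-y_l).$$
Apply $\|a+b\|^2\ge4a^\top b$ with $a=y_j-y_l$ and $b=a-(\xi_j-\xi_l)/B$. It follows that the points $2y_j-\xi_j/B$ are more than $\sqrt{8\epsilon/B}$ apart. They lie in a ball of radius $3$. Comparing volumes bounds their number by
$$\big(1+6\sqrt{B/(8\epsilon)}\big)^d\le(36B/\epsilon)^{d/2}. \qquad\blacksquare$$

One attraction of a gap function is that it can be reused across tasks. The second algorithm retains this feature and needs no finite basis.

**Algorithm 2 (many tasks).** Let $\mathcal N$ be a $\sqrt{\epsilon/(2B)}$-net of the ball of radius $3/2$ in $\mathbb R^d$, with at most $(36B/\epsilon)^{d/2}$ points. For each $(i,u,b)$ with $b\in\mathcal N$, keep a height $h_{i,u,b}$, initially $-B$, and an account, initially zero. Define
$$g_i(x,u)=\max\Big\{\epsilon,\ \min_{b\in\mathcal N}\big(h_{i,u,b}+B\|\phi(x,u)-b\|^2\big)\Big\}, \tag{10}$$
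and put $H=40\ln(N_\epsilon/\beta)$. Handle each incoming task as follows.

1. Decline the task if the current $g$ does not solve it at its requested risk. Otherwise, run the controller of Lemma III.1 for this $g$.
2. At step $k$, for each $i$, add $a_{k,i}$ to the account of $(i,u_k,b)$, where $b$ is the first minimizer in (10) at $(x_k,u_k)$.
3. If any accounts then exceed $H$, make no further entries during this run. After the run, close those accounts, raise their heights by $\epsilon$, and open new accounts at zero.
4. If a height reaches $B+\epsilon$, decline all later tasks.

**Theorem IV.5.** *Consider any sequence of tasks, with arbitrary initial states, horizons, and requested risks. For every plant and on every sample path, the number of failures among the first $K$ tasks accepted by Algorithm 2 is at most the sum of their requested risks plus*
$$\mathcal E=\frac{3B}{\epsilon}\,N_\epsilon\big(40\ln(N_\epsilon/\beta)+3\big).$$
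*If $\gamma^*$ is valid and satisfies Assumption IV.3, then the following holds with probability at least $1-\beta$. At all times $g\le\gamma^*+2\epsilon$, and every task that $\gamma^*+2\epsilon$ solves at its requested risk is accepted.*

*Proof.* Each height takes at most $2B/\epsilon+2\le3B/\epsilon$ values below $B+\epsilon$. Thus at most $P=3BN_\epsilon/\epsilon$ accounts ever receive entries. Each balance is at most $H+2$, by Lemma III.1(b).

Consider a run with requested risk $\delta$ and failure indicator $F$. By Lemma III.1(a), its entries sum to at least $F-\delta$ if no account is closed. Otherwise they sum to at least $-\delta\ge F-\delta-1$, and this case occurs in at most $P$ runs. Summing over runs bounds the excess by $P(H+2)+P=\mathcal E$.

Now let $\gamma^*$ be valid, with associated functions $G_{i,u}$. Put
$$h^*_{i,u,b}=\sup_{y\in Y}\big(G_{i,u}(y)-B\|y-b\|^2\big)\le B .$$
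For each triple, consider the account at the first height in $\{-B,-B+\epsilon,\dots\}$ that is at least $h^*_{i,u,b}$. Whenever this account receives an entry, (10) gives $\gamma_i^*(x_k,u_k)\le g_i(x_k,u_k)$. Whether it receives an entry is known before $r_k$ is drawn.

Since $e^t\le(1-t)^{-1}$ for $t<1$, Lemma III.1(c) shows that the exponential of $\theta$ times its balance is a supermartingale. The account is therefore closed with probability at most $e^{-\theta H}=\beta/N_\epsilon$. With probability at least $1-\beta$, none of these accounts is ever closed. On this event, step 4 never applies, and
$$h_{i,u,b}\le\max\{-B,\ h^*_{i,u,b}+\epsilon\}\quad\text{at all times}. \tag{11}$$

Fix $i$, $u$, and $y\in Y$, and let $\xi$ be as in (9) for $G=G_{i,u}$. Choose $b\in\mathcal N$ within $\sqrt{\epsilon/(2B)}$ of $b_0=y-\xi/(2B)$. For $y'=y+\Delta\in Y$,
$$
\begin{aligned}
G(y')-B\|y'-b\|^2&\le G(y)-B\|y-b\|^2+2B(b-b_0)^\top\Delta-\tfrac B2\|\Delta\|^2\\
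&\le G(y)-B\|y-b\|^2+\epsilon .
\end{aligned}
$$
Hence $h^*_{i,u,b}+B\|y-b\|^2\le G(y)+\epsilon$. Also $\|y-b\|\le3/4$, so $h^*_{i,u,b}\ge-B$. Combining these facts with (10) and (11) gives $g\le\gamma^*+2\epsilon$. The acceptance claim follows by monotonicity. $\blacksquare$

**Remark IV.6.** The factor $2$ in (2) can be replaced by $1+\omega$ for any $\omega\in(0,1]$. Step 3 of the proof of Lemma III.1 then gives $\mathbb EA\le-\omega D/2$ and $\mathbb EA^2\le16D$. One may take $\theta=\omega/64$, which multiplies the bounds on $\mathcal E$ by $O(1/\omega)$.

### A. Controller Synthesis

The model $\Sigma_g$ is stochastic, whereas [1] uses symbolic synthesis for a deterministic inclusion. The following application of control with a guide [16] connects the two. Given margins $\rho\in(0,\infty)^n$, consider
$$\tilde x^+\in\bigcup_{x\in\tilde x+[-\rho,\rho]}\Big(f(x,u)+\tilde x-x+[-g(x,u),g(x,u)]\Big),\qquad\tilde x_0=x_0. \tag{12}$$

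**Proposition IV.7.** *Let $g$ be bounded, and let $\bar v_i$ be the supremum of $v_i$ in (2). Suppose that a controller for (12) ensures that every state sequence within $[-\rho,\rho]$ of its closed-loop trajectory is acceptable with the same inputs. Then $g$ solves the task at every risk $\delta>T\sum_i\bar v_i/\rho_i^2$.*

*Proof.* Apply the controller to an internal state $\tilde x_k$. Put $e_k=x_k-\tilde x_k$, and let $c_k$ be the projection of $e_k$ onto $[-g(x_k,u_k),g(x_k,u_k)]$. Set
$$\tilde x_{k+1}=f(x_k,u_k)-e_k+c_k .$$
This obeys (12) while $e_k\in[-\rho,\rho]$, so a run can fail only if $e_k$ leaves that box.

With $e'=e_k-c_k$, we have $e_{k+1}=e'+r_k$ and $|e'_i|=(|e_{k,i}|-g_i)_+$. By (2),
$$\mathbb E[e_{k+1,i}^2\mid\mathcal F_k]\le(e_i')^2+2|e_i'|g_i+\bar v_i\le e_{k,i}^2+\bar v_i .$$
Thus $\sum_i\big(e_{k,i}^2+(T-k)\bar v_i\big)/\rho_i^2$ is a nonnegative supermartingale. It exceeds one whenever $e_k$ is outside the box, and Ville's inequality completes the proof. $\blacksquare$

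For sampling time $\tau$, suppose that $g=O(\tau)$, $\hat M_i=O(\tau^2)$, and $T=O(1/\tau)$. For fixed margins, this bound on the risk of the true trajectory is $O(\tau)$.

## V. Case Studies

The case studies are analytical. The first two show that the exponents in Section IV cannot be improved, even for deterministic Markov plants. The third gives a lower bound for certifying a gap function globally.

**A. Route Selection.** In this example, the controller must commit to one of many routes, and only one route works.

**Theorem V.1.** *Let $\mathcal G$ be a finite family of maps from a set $Y$ to $[0,\infty)^{n-1}$, with $s=\mathfrak s(\mathcal G,4\epsilon)\ge2$. For every $\delta\in(0,1)$ and all variance bounds, there are a nominal model with $n$ states and two inputs, a map $\phi$ into $Y$, a task, and $s$ deterministic Markov plants with the following properties.*

*(a) Each plant has a valid gap function $\gamma=[0;G\circ\phi]$, with $G\in\mathcal G$, such that $\gamma+2\epsilon$ solves the task at risk $\delta$.*

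*(b) For every procedure and every $K$, there is one of these plants on which the probability that any of the first $K$ runs succeeds is at most $K/s$. This remains true if some runs are replaced by experiments from arbitrary initial states.*

*Consequently, for $\beta<1/2$, every solution of Problem II.1 for this instance has $\mathcal E\ge(1-\delta)\lfloor s/2\rfloor$. There is a family of quadratics on the unit ball of $\mathbb R^d$ that satisfies Assumption IV.3 and has $\mathfrak s(\mathcal G,4\epsilon)\ge(B/(36\epsilon))^{d/2}$.*

*Proof.* Let $G^j,y_j,i_j$ satisfy (6) at scale $4\epsilon$, and put $h_j=G^j_{i_j}(y_j)$. Take a complete binary tree of depth $J=\lceil\log_2s\rceil$. Mark its leaves with indices in $\{1,\dots,s\}$, using every index. Place its nodes on the real line at mutual distances at least $\Lambda$.

Write $x=[\ell;x']$, and associate $x$ with the node nearest to $\ell$, breaking ties by a fixed rule. The nominal model leaves $x'$ unchanged. It moves $\ell$ to the child selected by the input, or to the node itself if that node is a leaf. Set $\phi=y_j$ at leaves marked $j$, and $\phi=y_1$ at inner nodes.

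The task starts at the root with $x'=0$ and has horizon $T=J+T'$. If the first $J$ inputs select mark $j$, the run succeeds exactly when $x'_{i_j}$ increases by at most $T'(h_j+3\epsilon)$ during the last $T'$ steps.

Define a reference plant whose residual at leaves marked $j$ is $h_j+4\epsilon$ in the coordinate $x'_{i_j}$. All its other residuals are zero. Plant $l$ agrees with the reference plant, except that its residual is zero at leaves marked $l$. By (6), $\gamma=[0;G^l\circ\phi]$ is valid for plant $l$.

For (a), apply inputs selecting mark $l$ to any process in $\Sigma_{\gamma+2\epsilon}$. The second moments in (2) have a bound $V$ that is independent of $l$, $T'$, and $\Lambda$. The probability that some residual of $\ell$ has magnitude at least $\Lambda/2$ is at most $4TV/\Lambda^2$.

Outside that event, the intended leaf is reached and retained. The conditional mean increments of $x'_{i_l}$ are then at most $h_l+2\epsilon$. Chebyshev's inequality for the martingale part bounds the risk by
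$$\frac{4TV}{\Lambda^2}+\frac{V}{T'\epsilon^2}.$$
This is below $\delta$ when first $T'$ and then $\Lambda$ are chosen large enough.

For (b), each experiment on the reference plant meets at most one mark. Some mark $l$ is therefore met in the first $K$ experiments with probability at most $K/s$. Until that mark is met, plant $l$ produces the same data as the reference plant, and every run fails.

Take $K=\lfloor s/2\rfloor$. On plant $l$, with probability at least $1/2-\beta>0$, a solution of Problem II.1 completes $K$ runs and all of them fail. Hence $K\le\delta K+\mathcal E$.

Finally, take a maximal $6\sqrt{\epsilon/B}$-separated set $\{y_j\}$ in the unit ball. By comparing volumes, it has at least $(B/(36\epsilon))^{d/2}$ points. The functions $G^j(y)=\frac B8\|y-y_j\|^2$ satisfy Assumption IV.3, and they satisfy (6) at scale $4\epsilon$. $\blacksquare$

**Remark V.2.** These quadratics lie in the span of only $d+2$ basis functions. The cost of transfer can therefore be exponential in the number of parameters of the gap function.

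**B. A Sequence of Tasks.** The extra factor $1/\epsilon$ in Theorem IV.5 is also necessary.

**Theorem V.3.** *Let $B\ge8\epsilon$ and $\delta\in(0,1)$. There are a nominal model, a map $\phi$ into the unit ball of $\mathbb R^d$, and a sequence of tasks with risk $\delta$ for which the following holds. Suppose that a procedure observes only the runs that it accepts. Suppose also that, whenever a valid $\gamma^*$ satisfies Assumption IV.3, the procedure accepts all tasks solved by $\gamma^*+2\epsilon$ with probability at least $1-\beta$. Then, on some deterministic Markov plant that has such a valid gap function, every accepted run fails, and the expected excess is at least*
$$(1-\delta)(1-\beta)\,\frac{B}{8\epsilon}\Big(\frac{B}{36\epsilon}\Big)^{d/2}.$$

*Proof.* Use the separated points $y_j$ from the previous proof and the levels $h_l=4\epsilon l$, where $0\le l\le B/(8\epsilon)$. Use the same two-state model, but with no inner nodes and with one absorbing leaf for each pair $(l,j)$. Set $\phi=y_j$ at that leaf.

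Task $(l,j)$ starts at its own leaf and requires the average increment of $x'$ to be at most $h_l+3\epsilon$. Present the tasks in lexicographic order. The reference plant has residual $h_l+4\epsilon$ in $x'$ at leaf $(l,j)$. Every accepted run on it fails, and the constant gap $[0;B]$ is valid for it.

Fix $(l,j)$. Define a second plant that agrees with the reference plant at all earlier leaves and has zero residual elsewhere. Put
$$G(y)=h_l+\tfrac B8\|y-y_j\|^2 .$$
Then $\gamma^*=[0;G\circ\phi]$ satisfies Assumption IV.3 and is valid for the second plant. Indeed, residuals at lower levels are at most $h_l$, and $G(y_{j'})\ge h_l+4\epsilon$ for $j'\ne j$.

As in the previous proof, $\gamma^*+2\epsilon$ solves task $(l,j)$ when the horizon and the spacing are large enough. The procedure therefore accepts that task on the second plant with probability at least $1-\beta$. The two plants give identical data before this decision, so the same holds on the reference plant.

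Each accepted task contributes $1-\delta$ to the excess. Summing over all pairs $(l,j)$ proves the claim. $\blacksquare$

**C. Global Certification.** For comparison, we record a standard testing bound. It applies to any method that first produces a globally valid gap function.

**Proposition V.4.** *Consider simulators queried on $[0,1]^n$, with $L$-Lipschitz mean residual and independent Gaussian noise of variance $\hat M>0$ in each coordinate. Suppose that a method uses at most $N$ adaptive one-step queries and, for every such simulator, returns with probability at least $3/4$ a function $\gamma$ that bounds the absolute mean residual everywhere. Suppose also that $\gamma\le2\epsilon$ with probability at least $3/4$ when the mean residual is zero. Then*
$$N\ge\frac{\hat M}{9\epsilon^2}\Big\lfloor\frac{L}{6\epsilon}\Big\rfloor^n .$$

*Proof.* We may assume $m=\lfloor L/(6\epsilon)\rfloor^n\ge1$. Take $m$ disjoint open cubes of side $6\epsilon/L$. When the mean residual is zero, some cube receives at most $N/m$ queries in expectation. Add a cone of height $3\epsilon$ and slope $L$, supported in that cube, to the first coordinate of the mean residual.

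The relative entropy between the two experiments is at most $9N\epsilon^2/(2m\hat M)$. The event $\{\gamma\le2\epsilon\}$ has probability at least $3/4$ in the first experiment and at most $1/4$ in the second. By Pinsker's inequality, the relative entropy is at least $1/2$. $\blacksquare$

Proposition V.4 counts transitions, whereas Section IV counts runs. For a fixed horizon, fixed $\eta$ and $\beta$, and polynomial gap functions as in Theorem IV.4 with $d=n$, Corollary IV.2 uses $O(\epsilon^{-n/2}\log(1/\epsilon))$ transitions. The saving is possible because the output is a certified controller, and no gap function is claimed to be globally valid.

## VI. Conclusion and Future Work

A suitable valid gap function only needs to exist in the designer's class. Closed-loop runs then yield the corresponding guarantee for true trajectories, up to the stated inflation, without continuity of the plant, a Markov property, or resets to arbitrary states. For smooth parametric classes in $d$ variables, the optimal worst-case exponent of the excess number of failures is $d/2$ for one task and $(d+2)/2$ for arbitrary task sequences.

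Three limitations remain. First, failures occur during learning, so use on hardware requires that they be tolerable. Second, our bounds count runs and not computation: Algorithm 1 solves a synthesis problem for every candidate, and Algorithm 2 solves one whenever the task or a height changes. Third, the tasks have finite horizons and measured states. Efficient implementations, output feedback, and the need for the factor $\log|\Gamma|$ in Theorem IV.1 are left open.

## References

[1] P. Sangeerth, A. Lavaei, and P. Jagtap, "Towards certified sim-to-real transfer via stochastic simulation-gap functions," arXiv:2603.20672, 2026.

[2] P. Sangeerth, A. Lavaei, and P. Jagtap, "Towards mitigating Sim2Real gaps: A formal quantitative approach," arXiv:2411.11310, 2024.

[3] B. Samari, A. Abate, A. Girard, M. Zamani, A. Nejati, and A. Lavaei, "Data-driven formal methods for complex dynamical systems: A survey," arXiv:2607.27908, 2026.

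[4] Y. Huang *et al.*, "Certifying plans under model mismatch: A trilemma for reachability from scarce data," arXiv:2608.02453, 2026.

[5] S. Ghosh, S. Bansal, A. Sangiovanni-Vincentelli, S. A. Seshia, and C. Tomlin, "A new simulation metric to determine safe environments and controllers for systems with unknown dynamics," arXiv:1902.10320, 2019.

[6] P. Akella, W. Ubellacker, and A. D. Ames, "Safety-critical controller verification via Sim2Real gap quantification," in *Proc. ICRA*, 2023.

[7] C.-W. Kong, Z. Donovan, M. Lahijanian, and J. McMahon, "Certified stochastic control via covariance steering with Pick-to-Learn," arXiv:2607.21086, 2026.

[8] "Data-driven reachability with closed-loop PAC guarantees," arXiv:2612.35190, 2026.

[9] D. Ho, H. M. Le, J. C. Doyle, and Y. Yue, "Online robust control of nonlinear systems with large uncertainty," in *Proc. AISTATS*, 2021.

[10] Y. Tian, Y. Wang, T. Yu, and S. Sra, "Online learning in unknown Markov games," in *Proc. ICML*, 2021.

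[11] A. Appel and V. Kosoy, "Regret bounds for robust online decision making," arXiv:2504.06820, 2025.

[12] M. Kurečka, R. Andriushchenko, M. Češka, N. Paoletti, and P. Novotný, "Anytime-valid monitoring of robust stochastic models," arXiv:2610.26193, 2026.

[13] G. Shafer and V. Vovk, *Game-Theoretic Foundations for Probability and Finance*. Wiley, 2019.

[14] B. Bouchard and M. Nutz, "Arbitrage and duality in nondominated discrete-time models," *Annals of Applied Probability*, vol. 25, 2015.

[15] S. Gaubert, W. McEneaney, and Z. Qu, "Curse of dimensionality reduction in max-plus based approximation methods: Theoretical estimates and improved pruning algorithms," in *Proc. CDC-ECC*, 2011.

[16] N. N. Krasovskii and A. I. Subbotin, *Game-Theoretical Control Problems*. Springer, 1988.

[17] D. Angluin, "Negative results for equivalence queries," *Machine Learning*, vol. 5, 1990.

[18] S. Hanneke and L. Yang, "Minimax analysis of active learning," *Journal of Machine Learning Research*, vol. 16, 2015.

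[19] K. Dong, J. Yang, and T. Ma, "Provable model-based nonlinear bandit and reinforcement learning: Shelve optimism, embrace virtual curvature," in *Proc. NeurIPS*, 2021.

[20] D. P. Bertsekas and S. E. Shreve, *Stochastic Optimal Control: The Discrete-Time Case*. Academic Press, 1978.
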